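\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathsf{E}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{On the Entropy and Distortion of\\ Uniformly Quantized Multivariate Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geiger and Koch showed that the entropy rate of a stationary Gaussian process, quantized uniformly with step size $1/m$, grows like $d\log m$, where $d$ is the average rank of the derivative of the spectral distribution function. This paper determines the next term and bounds the cost of uniform quantization, for stationary multivariate processes of finite variance. If this derivative satisfies no linear relation with integer polynomial coefficients (for univariate processes, if $d>0$), then the entropy rate minus $d\log m$ converges, possibly to $-\infty$. The limit is the differential entropy rate of the process inside its band plus that of white uniform noise outside the band. It is further shown that, if no component has a purely singular spectrum, then dithered uniform scalar quantization with nonlinear decoding achieves every mean-square error $D$ at an entropy rate of at most $R(D)+d\log(\pi e)$, where $R(D)$ is the rate-distortion function. The loss is thus below $3.1$ bits per dimension, however strongly the process is oversampled. For Gaussian processes with a spectral density, bandlimited or not, the same scheme attains the distortion-rate function up to a universal factor at every positive rate.
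\end{abstract}

\section{Introduction}

R\'enyi's 1959 paper \cite{Renyi} attaches two numbers to a random variable (RV). If the entropy of the RV, quantized with step size $1/m$, behaves as $d\log m+H_d+o(1)$, then $d$ is its information dimension and $H_d$ is its $d$-dimensional entropy. For a RV with a density and finite variance, $d=1$ and $H_d$ is the differential entropy. It is the second number that decides whether uniform quantization is a good way to compress. Gish and Pierce \cite{GishPierce} showed that, for regular densities and at high resolution, the entropy of the uniform quantizer exceeds the rate-distortion function by $0.254$ bit per sample. Ziv \cite{Ziv} and Zamir and Feder \cite{ZF92} showed that, with dither, the excess is at most $0.754$ bit per sample for every source and every resolution.

Geiger and Koch \cite{GKmulti,GK} carried the first number over to stationary processes. They proved that the information dimension rate of a multivariate Gaussian process is the average rank $d$ of the derivative of its spectral distribution function. Their proof determines the entropy rate only up to a relative entropy, which they bound by about $46$ nats per sample. The second number was left open. Magland \cite{Magland} recently gave an approximation and a numerical method for the entropy rate of quantized Gaussian processes.

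When $d$ is small, as it is for oversampled signals, bounds per sample say little, and the known results are discouraging. With linear decoding, oversampling increases the rate needed for a given distortion \cite{ZF95}. With a fixed quantizer, the entropy per unit time diverges as the sampling rate grows \cite{MarcoNeuhoff}. On the other hand, nonlinear decoding can make the distortion decay as the inverse square of the oversampling ratio. This is known for periodic signals \cite{ThaoVetterli} and low-pass signals \cite{CV,CDL} with sufficiently many threshold crossings, and for dithered frame expansions in finite dimension \cite{RanganGoyal,PW}. Goyal \cite{Goyal} found a bounded loss for a single RV quantized with random thresholds. To our knowledge, no bound on the loss per dimension was known that holds uniformly over bands and sources.

In this work, we prove three results for stationary processes of finite variance.
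\begin{itemize}
\item Theorem~\ref{thm:entropy} determines R\'enyi's second number. The process need not be Gaussian. The only further assumption is an arithmetic condition on the band, which cannot be dropped and which every univariate process with $d>0$ satisfies.
\item Theorem~\ref{thm:gap} shows that dithered uniform quantization loses at most $\log(\pi e)$ nats \emph{per dimension}, at every resolution, provided no component has a purely singular spectrum. The quantizer uses no filter, transform, or feedback.
\item Theorem~\ref{thm:gauss} shows that, for every Gaussian process with a spectral density, this quantizer is within a universal factor of the distortion-rate function.
\end{itemize}
As a corollary, the bound of Theorem~\ref{thm:gap} holds at high resolution also without dither, for univariate processes with $d>0$ whose second number is finite.

\section{Notation and Preliminaries}

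\subsection{Notation}
Unless stated otherwise, a process $X=\{X_t,\,t\in\mathbb{Z}\}$ is real, $L$-variate, stationary, and of finite variance. Its components are $X_{i,t}$, and we view $X_1^k=(X_1,\dots,X_k)$ as a vector in $\mathbb{R}^{kL}$. The floor function acts componentwise, and $[X]_m\triangleq\fl{mX}/m$. By $\|\cdot\|$ we mean the Euclidean norm of a vector and the Frobenius norm of a matrix. For an orthogonal projection $P$ we write $P^\perp\triangleq I-P$. Logarithms are natural, and $\kappa\triangleq\pi/\sqrt3$.

Entropy, entropy rate, and differential entropy are denoted by $H$, $H'$, and $h$. If a vector is confined by construction to a subspace, then $h$ refers to the Lebesgue measure on that subspace. We set
\[
\mmse(X|\mathcal{G})\triangleq\E\bigl\|X_0-\E[X_0|\mathcal{G}]\bigr\|^2 .
\]
The rate-distortion function is $R(D)\triangleq\lim_k\frac1k\inf I(X_1^k;\hat X_1^k)$, with the infimum subject to $\E\|X_1^k-\hat X_1^k\|^2\le kD$. The distortion-rate function is denoted by $D(R)$.

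The entries of $N$ and $N'$ are independent standard Gaussian RVs. The entries $U_{i,t}$ of $U$ are independent and uniform on $[-\Delta_i/2,\Delta_i/2]$, where $\Delta_i=1$ unless other step sizes are given. These noises are independent of everything else unless a coupling is specified.

\subsection{The Band of a Process}
A \emph{band} is a Borel function $\theta\mapsto\Pi(\theta)$ on $[-1/2,1/2]$ whose values are orthogonal projections on $\mathbb{C}^L$ and which satisfies $\Pi(-\theta)=\overline{\Pi(\theta)}$. We write $\Pi Y$ for the output of the filter with transfer function $\Pi$ and input $Y$, defined through the spectral representation of $Y$. This filter is linear and does not increase power.

Let $F$ be the spectral distribution function (SDF) of $X$, so that the autocovariance at lag $\tau$ is $\int e^{-\imath2\pi\tau\theta}\dd F(\theta)$. The band of $X$ is the projection $\Pi(\theta)$ onto the range of $F'(\theta)$. We set $\Pi=I$ on a symmetric null set that carries the singular part of $F$ and contains both $\theta=0$ and the points where $F'$ does not exist. Then $\Pi^\perp X=0$. Define
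\begin{equation}
d_i\triangleq\int\Pi_{ii}(\theta)\dd\theta,\qquad d\triangleq\sum_{i=1}^Ld_i=\int\operatorname{rank}F'(\theta)\dd\theta .
\end{equation}
Thus $d$ is the information dimension rate of a Gaussian process with SDF $F$ \cite[Th.~2]{GKmulti}. Moreover, $d_i=0$ if and only if the $i$-th component has a purely singular spectrum.

Let $\Pi_k$ be the $kL\times kL$ block Toeplitz matrix of the filter $\Pi$. The following lemma, proved in Appendix~\ref{app:aux}, replaces the band by a subspace.

\begin{lem}\label{lem:proj}
There are orthogonal projections $P_k$ on $\mathbb{R}^{kL}$ of rank $r_k=kd+o(k)$ such that $\E\|P_k^\perp X_1^k\|^2$, $\|P_k-\Pi_k\|^2$, and $\E\|P_kU_1^k-(\Pi U)_1^k\|^2$ are all $o(k)$.
\end{lem}

\subsection{Dithered Quantization}
Let the dither $V_{i,t}$ be i.i.d., uniform on $[0,1)$, independent of $X$, and known to encoder and decoder. The dithered quantizer with step sizes $\Delta_1,\dots,\Delta_L$ outputs $Q_{i,t}=\fl{X_{i,t}/\Delta_i+V_{i,t}}$. It is well known \cite{Ziv,ZF92} that $\Delta_i(Q_{i,t}-V_{i,t}+\frac12)=X_{i,t}+U_{i,t}$, with $U$ as above, and that
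\begin{equation}\label{eq:dither}
H(Q_1^k|V_1^k)=h(X_1^k+U_1^k)-h(U_1^k).
\end{equation}
The entropy rate and the distortion of this quantizer are
\[
H_Q\triangleq\lim_{k\to\infty}\tfrac1kH(Q_1^k|V_1^k),\qquad D_Q\triangleq\mmse(X|X+U).
\]
The limit exists by \eqref{eq:dither} and subadditivity.

\section{Dimensional Entropy\\ of Multivariate Processes}

If $d<L$, then the differential entropy rate of $X$ is $-\infty$. We therefore measure it inside the band.

\begin{definition}[In-Band Entropy Rate]
For $\sigma>0$, let
\[
\phi_X(\sigma)\triangleq\lim_{k\to\infty}\frac{I(X_1^k;X_1^k+\sigma N_1^k)}{k}+\frac d2\log(2\pi e\sigma^2).
\]
The in-band entropy rate of $X$ is $h_*(X)\triangleq\lim_{\sigma\downarrow0}\phi_X(\sigma)$.
\end{definition}

We also apply this definition to $\Pi^\perp U$, for which $d$ is replaced by $L-d$.

\begin{lem}[Existence]\label{lem:exist}
We have
\begin{align}
\phi_X(\sigma)&=\lim_{k\to\infty}\tfrac1k\,h\bigl(P_k(X_1^k+\sigma N_1^k)\bigr),\label{eq:phiX}\\
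\phi_{\Pi^\perp U}(\sigma)&=\lim_{k\to\infty}\tfrac1k\,h\bigl(P_k^\perp(U_1^k+\sigma N_1^k)\bigr).\label{eq:phiU}
\end{align}
In particular, $\phi_X$ is nondecreasing, and $h_*(X)$ exists in $[-\infty,\infty)$.
\end{lem}
\begin{IEEEproof}
Let $A,B$ be random vectors in $\mathbb{R}^{kL}$, and let $0<\tau<1$. Splitting the noise into two independent parts gives
\begin{align*}
&I(A;A+\sigma N)\\
&\le I(B;B+\sqrt{1-\tau}\,\sigma N)+I(A-B;A-B+\sqrt\tau\sigma N)\\
&\le I(B;B+\sigma N)-\frac{kL}2\log(1-\tau)+\frac{\E\|A-B\|^2}{2\tau\sigma^2}.
\end{align*}
Hence the informations for $A$ and for $B$ differ by $o(k)$ whenever $\E\|A-B\|^2=o(k)$. By Lemma~\ref{lem:proj}, we may therefore replace $X_1^k$ by $P_kX_1^k$, and $(\Pi^\perp U)_1^k$ by $P_k^\perp U_1^k$. This gives \eqref{eq:phiX} and \eqref{eq:phiU}.
\end{IEEEproof}

For a Gaussian process, let $\mu_j(\theta)$ be the eigenvalues of $F'(\theta)$. Then \cite[Th.~7.10]{WienerMasani} and monotone convergence yield
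\begin{equation}\label{eq:hGauss}
h_*(X)=\frac12\int\sum_{j:\,\mu_j(\theta)>0}\log\bigl(2\pi e\,\mu_j(\theta)\bigr)\dd\theta .
\end{equation}

\begin{definition}[Resonance]
The SDF $F$ is \emph{resonant} if there is a nonzero vector of integer polynomials $q\in\mathbb{Z}[z]^L$ such that $F'(\theta)\,q(e^{\imath2\pi\theta})=0$ for almost every $\theta$.
\end{definition}

A nonzero polynomial has finitely many zeros, so a univariate SDF is resonant only if $d=0$.

\begin{thm}\label{thm:entropy}
Let $X$ be a stationary, $L$-variate process of finite variance whose SDF is not resonant. Then $h_*(\Pi^\perp U)$ is finite and
\begin{equation}\label{eq:main}
\lim_{m\to\infty}\bigl(H'([X]_m)-d\log m\bigr)=h_*(X)+h_*(\Pi^\perp U).
\end{equation}
If $h_*(X)>-\infty$, then the quantization errors $\mathcal{E}^{(m)}\triangleq\fl{mX}+\frac12-mX$ admit stationary couplings with $U$ such that $\E\|\mathcal{E}_0^{(m)}-U_0\|^2\to0$.

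If $H'([X]_m)$ is replaced by the entropy rate $H_Q$ of the dithered quantizer with step sizes $1/m$, then \eqref{eq:main} holds also for resonant SDFs.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:entropy}.
\end{IEEEproof}

\begin{remark}
Without dither, \eqref{eq:main} can fail under resonance. Let $X_{1,t}=X_{2,t}$ be i.i.d.\ standard Gaussian. The left-hand side of \eqref{eq:main} is then $\frac12\log(2\pi e)$. The right-hand side is $\frac12\log(4\pi e)+h\bigl((U_{1,0}-U_{2,0})/\sqrt2\bigr)$, which is larger by $\frac12$.
\end{remark}

Resonance enters the proof through the following property of integer-valued processes.

\begin{lem}\label{lem:integer}
Let $\Pi$ be the band of $X$. Suppose that there is a stationary, $\mathbb{Z}^L$-valued, zero-mean process $K$ with bounded spectral density and positive entropy rate such that $\Pi K=0$. Then $F$ is resonant.
\end{lem}
\begin{IEEEproof}
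Let $\mathcal{F}_s$ be generated by $K_t$, $t\le s$, and define the random power series
\[
M^{(s)}(z)\triangleq\sum_{t\ge0}\bigl(\E[K_{s+t}|\mathcal{F}_s]-\E[K_{s+t}|\mathcal{F}_{s-1}]\bigr)z^t .
\]
All $M^{(s)}$ have the same law. By stationarity and the orthogonality of martingale increments, the coefficients have total mean square at most $\E\|K_0\|^2$. So the components of $M^{(0)}$ lie almost surely in the Hardy space $H^2$ of the unit disk. The convolutions $(\Pi K)_t=0$ converge in mean square, and applying $\E[\cdot|\mathcal{F}_0]-\E[\cdot|\mathcal{F}_{-1}]$ to them shows that, almost surely,
\begin{equation}\label{eq:PiM}
\Pi(\theta)\,M^{(0)}(e^{\imath2\pi\theta})=0\quad\text{for almost every }\theta.
\end{equation}
Since the entropy rate is positive, $K_0$ is not $\mathcal{F}_{-1}$-measurable. Thus $M^{(0)}\neq0$ with positive probability.

Let $\tilde K$ be a copy of $K$ that agrees with $K$ for $t<0$ and is conditionally independent of $K$ given $\mathcal{F}_{-1}$. Define $\tilde M^{(s)}$ from $\tilde K$, and let
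\[
J(z)\triangleq\sum_{t\ge0}(K_t-\tilde K_t)z^t\in\mathbb{Z}[[z]]^L .
\]
Coefficient by coefficient, we have
\begin{equation}\label{eq:JM}
J=\sum_{s\ge0}z^s\bigl(M^{(s)}-\tilde M^{(s)}\bigr),\qquad M^{(0)}=\E[J|\mathcal{F}_0].
\end{equation}

Consider subspaces of $\mathbb{C}((z))^L$ over the field $\mathbb{C}((z))$ of formal Laurent series. Since the dimension is finite, there is a smallest subspace that contains $M^{(0)}$ almost surely, and likewise for $J$. A power series belongs to a given subspace if and only if it satisfies countably many linear equations, each involving finitely many coefficients. By \eqref{eq:JM}, the two smallest subspaces therefore coincide. Call this subspace $\mathcal{V}$, and note that $\mathcal{V}\ne\{0\}$.

Now $\mathcal{V}$ has a basis of realizations of $J$. It also has a basis of realizations of $M^{(0)}$ that lie in $H^2$ and satisfy \eqref{eq:PiM}. Its reduced row echelon basis is unique and can be computed from either one. The entries of the echelon basis are thus quotients of integer power series. They also belong to the field $\mathcal{N}\supset H^2$ of quotients of bounded analytic functions on the disk. By Lemma~\ref{lem:rational} in Appendix~\ref{app:aux}, they lie in $\mathbb{Q}(z)$.

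Clearing denominators in one echelon vector gives a nonzero $q\in\mathbb{Z}[z]^L$ that is a combination, with coefficients in $\mathcal{N}$, of finitely many solutions of \eqref{eq:PiM}. Functions in $\mathcal{N}$ have finite radial limits almost everywhere, so $\Pi(\theta)q(e^{\imath2\pi\theta})=0$ almost everywhere. Since $F'=F'\Pi$, the SDF is resonant.
\end{IEEEproof}

\section{Uniform Quantization\\ of Multivariate Processes}

We next compare the dithered quantizer with the best possible code, at arbitrary resolution.

\begin{thm}\label{thm:gap}
Let $X$ be a stationary, $L$-variate process of finite variance with $d_i>0$ for every $i$, and let $D>0$. The dithered quantizer with step sizes $\Delta_i=\sqrt{D/(3\,d\,d_i)}$ satisfies
\begin{equation}
D_Q\le D\qquad\text{and}\qquad H_Q\le R(D)+d\log(\pi e).
\end{equation}
\end{thm}

The decoder observes $X+U$ and hence knows the out-of-band noise $\Pi^\perp U$ exactly. A linear decoder can only remove this part. However, uniform noise is not Gaussian, and its out-of-band part reveals much about its in-band part. The following lemma quantifies this for every band.

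\begin{lem}\label{lem:key}
Let $\Pi$ be any band. Let $\delta_i>0$ satisfy $\delta_i\ge\int\Pi_{ii}\dd\theta$, let $\delta\triangleq\sum_i\delta_i$, and let $U$ have step sizes $\Delta_i=\Delta/\sqrt{\delta_i}$. Then
\begin{equation}\label{eq:keyA}
\mmse(U|\Pi^\perp U)\le3\,\delta\Delta^2 .
\end{equation}
Let further $Z$ be a zero-mean Gaussian process with a spectral density, independent of $U$, such that $\Pi Z=0$ and $\E Z_{i,0}^2\le\delta_i\Delta^2/\kappa^2$ for every $i$. Then
\begin{equation}\label{eq:keyB}
\mmse(U|\Pi^\perp U+Z)\le86\,\delta\Delta^2 .
\end{equation}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:key}.
\end{IEEEproof}

The rate is bounded by a decomposition that goes back to \cite{Ziv,ZF92}.

\begin{lem}\label{lem:rate}
For any $\delta_i>0$ with sum $\delta$, the step sizes $\Delta_i=\Delta/\sqrt{\delta_i}$ give
\begin{equation}\label{eq:rate}
H_Q\le R(D)+\kappa\sqrt{\delta D}/\Delta,\qquad D>0 .
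\end{equation}
Moreover,
\begin{equation}\label{eq:slope}
R(D')\le R(D)+\frac d2\log\frac D{D'},\qquad0<D'<D .
\end{equation}
\end{lem}
\begin{IEEEproof}
We omit the block indices. Let $\hat X$ satisfy $\E\|X-\hat X\|^2\le kD$ and $I(X;\hat X)\le kR(D)+o(k)$, and let $\xi\triangleq X-\hat X$. Then
\begin{align*}
I(X;X+U)&\le I(X;\hat X)+I(X;X+U|\hat X)\\
&\le I(X;\hat X)+\sum_{i,t}\bigl(h(\xi_{i,t}+U_{i,t})-h(U_{i,t})\bigr).
\end{align*}
By Lemma~\ref{lem:scalar} in Appendix~\ref{app:aux}, each summand is at most $\kappa(\delta_i\E\xi_{i,t}^2)^{1/2}/\Delta$. The Cauchy--Schwarz inequality and \eqref{eq:dither} give \eqref{eq:rate}.

For \eqref{eq:slope}, choose $\sigma$ such that $1/D'=1/D+1/(d\sigma^2)$, and supplement $\hat X$ by $P_k(\xi+\sigma N)$. The additional information is at most
\[
\frac{r_k}2\log\Bigl(1+\frac{kD}{r_k\sigma^2}\Bigr)=\frac{kd}2\log\frac D{D'}+o(k).
\]
By Lemma~\ref{lem:proj}, the estimate $P_k\hat X+(1-D'/D)P_k(\xi+\sigma N)$ has mean-square error at most $kD'+o(k)$. The claim follows because $R$ is convex and hence continuous on $(0,\infty)$.
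\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gap}]
Take $\delta_i=d_i$ and $\Delta^2=D/(3d)$. Since $\Pi^\perp(X+U)=\Pi^\perp U$, the decoder can form
\[
X_0+U_0-\E[U_0|\Pi^\perp U].
\]
By \eqref{eq:keyA}, this estimate of $X_0$ has mean-square error at most $D$. Applying \eqref{eq:rate} at distortion $D/\pi^2$, and then \eqref{eq:slope}, we obtain
\[
H_Q\le R(D/\pi^2)+d\le R(D)+d\log\pi+d .
\]
\end{IEEEproof}

Note that the step sizes and this decoder depend on the source only through its band.

\section{Uniform Quantization\\ of Gaussian Processes}

A densely sampled process need not be bandlimited. Then $d=L$, although $R(D)$ may be tiny, and Theorem~\ref{thm:gap} is of little use. For Gaussian processes, \eqref{eq:keyB} removes this limitation.

\begin{thm}\label{thm:gauss}
There is a universal constant $C$ with the following property. Let $X$ be a stationary, $L$-variate Gaussian process with a spectral density and with components of positive variance. For every $R>0$ there are step sizes for which the dithered quantizer satisfies
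\begin{equation}
H_Q\le R\qquad\text{and}\qquad D_Q\le C\,D(R).
\end{equation}
One can take $C=2100$.
\end{thm}
\begin{IEEEproof}
We may assume that $X$ has zero mean. For $w>0$, let
\[
\delta_i\triangleq\frac1w\int\bigl[\min\{F'(\theta),w\}\bigr]_{ii}\dd\theta,\qquad\delta(w)\triangleq\sum_i\delta_i ,
\]
where the minimum acts on the eigenvalues. By reverse water-filling \cite{Berger}, the rate-distortion function is parametrized by
\[
D_w=w\,\delta(w),\qquad R_w=\frac12\int\sum_j\log\max\Bigl\{\frac{\mu_j(\theta)}w,1\Bigr\}\dd\theta ,
\]
and $D(\cdot)$ has slope $-2w$ at $R_w>0$. So $\log D(\cdot)$ has slope $-2/\delta(w)$ there. Since $\delta(w)$ is nonincreasing in $w$, the slope at larger rates is at least $-2/\delta(w)$. Hence
\begin{equation}\label{eq:water}
D\bigl(R_w+\delta(w)\bigr)\ge e^{-2}D_w .
\end{equation}

The function $R_w+\delta(w)$ is continuous and decreases from $\infty$ to $0$, so we can choose $w$ such that it equals $R$. Let $\Delta=\kappa\sqrt w$ and $\Delta_i=\Delta/\sqrt{\delta_i}$. Then \eqref{eq:rate} with $D=D_w$ gives $H_Q\le R$.

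Let $\Pi_w(\theta)$ project onto the eigenvectors of $F'(\theta)$ with eigenvalues above $w$, and let $Z\triangleq\Pi_w^\perp X$. Then $\delta_i=\int(\Pi_w)_{ii}\dd\theta+\E Z_{i,0}^2/w$, so Lemma~\ref{lem:key} applies to $\Pi_w$ and $Z$. The decoder knows $\Pi_w^\perp(X+U)=\Pi_w^\perp U+Z$, and it can subtract the resulting estimate of $U_0$ from $X_0+U_0$. By \eqref{eq:keyB} and \eqref{eq:water},
\[
D_Q\le86\kappa^2D_w\le86\kappa^2e^2D(R)\le2100\,D(R).
\]
\end{IEEEproof}

\section{Uniform Quantization\\ of Oversampled Processes}

For a univariate process, $d$ is the Lebesgue measure of $\{\theta\colon F'(\theta)>0\}$, and $1/d$ is the oversampling ratio. Theorems~\ref{thm:entropy} and~\ref{thm:gap} combine to give a counterpart of the result of Gish and Pierce that needs no dither.

\begin{cor}
Let $X$ be a stationary, univariate process of finite variance with $d>0$ and $h_*(X)>-\infty$. Let $D_m\triangleq\mmse(X|[X]_m)$. Then
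\begin{gather}
\limsup_{m\to\infty}m^2D_m\le3d^2,\label{eq:c1}\\
\limsup_{m\to\infty}\bigl(H'([X]_m)-R(D_m)\bigr)\le d\log(\pi e).\label{eq:c2}
\end{gather}
Moreover, the last term in \eqref{eq:main} satisfies
\begin{equation}\label{eq:c3}
\frac d2\log\frac1{6\pi e\,d}\le h_*(\Pi^\perp U)\le\frac d2\log\frac{\pi e}{6d}.
\end{equation}
\end{cor}
\begin{IEEEproof}
Fix $\varepsilon>0$. By \eqref{eq:keyA} with $\delta=d$ and $\Delta=\sqrt d$, and by approximation in mean square, there is a Lipschitz function $g$ of finitely many samples such that $\E(U_0-g(\Pi^\perp U))^2\le3d^2+\varepsilon$. The decoder knows $\Pi^\perp\mathcal{E}^{(m)}=\Pi^\perp\fl{mX}$ and can estimate $mX_0$ by $\fl{mX_0}+\frac12-g(\Pi^\perp\mathcal{E}^{(m)})$. Under the couplings of Theorem~\ref{thm:entropy}, the error of this estimate differs from $U_0-g(\Pi^\perp U)$ by a term that vanishes in mean square. This proves \eqref{eq:c1}.

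By Theorems~\ref{thm:entropy} and~\ref{thm:gap},
\[
H'([X]_m)=H_Q+o(1)\le R(3d^2/m^2)+d\log(\pi e)+o(1).
\]
Together with \eqref{eq:c1} and \eqref{eq:slope}, this gives \eqref{eq:c2}.

For \eqref{eq:c3}, consider the Gaussian process with spectral density $\Pi$. It has $h_*=\frac d2\log(2\pi e)$ by \eqref{eq:hGauss}, and $R(D)=\frac d2\log(d/D)$ for $D\le d$. With $D=3d^2/m^2$, Theorem~\ref{thm:gap} and the definition of $R$ give $R(D)\le H_Q\le R(D)+d\log(\pi e)$. Subtracting $d\log m$ and applying \eqref{eq:main} yields \eqref{eq:c3}.
\end{IEEEproof}

\begin{remark}
Nonlinear decoding is essential. For the Gaussian process just considered, the best linear decoder for the dithered quantizer has distortion $d/(1+12m^2)$. By \eqref{eq:main} and \eqref{eq:c3}, its loss at high resolution is at least $\frac12\log\frac1{36d}$ per dimension, which is unbounded as $d\downarrow0$.
\end{remark}

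\section{Conclusion}
We determined the term that follows $d\log m$ in the entropy rate of a quantized stationary process with finite variance and nonresonant SDF. We further showed that the average rank $d$ controls the cost of dithered scalar quantization: if no component has a purely singular spectrum, then the loss with respect to $R(D)$ is at most $d\log(\pi e)$. For Gaussian processes with a spectral density, the distortion is within a universal factor of the optimum.

We have not optimized the constants, and we make no claim about the complexity of the decoder. The undithered limit for resonant SDFs remains open.

\appendices
\section{Proof of Theorem~\ref{thm:entropy}}\label{app:entropy}
We work with blocks of length $k$ and omit block indices. Let $G\triangleq P_kN$. We call a random vector \emph{equidistributed} if its fractional part is uniform on $[0,1)^{kL}$.

We first show that $aG$ is nearly equidistributed for large $a$. We then show that $mX$ behaves as if it contained such a Gaussian part, which acts as a dither. Finally, we evaluate the resulting constant.

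\subsection{Equidistribution of In-Band Noise}
Let
\[
\epsilon(a)\triangleq\limsup_{k\to\infty}\,\inf\tfrac1k\E\|aG-T\|^2 ,
\]
where the infimum is over all equidistributed $T$, arbitrarily coupled with $G$. We claim that $\epsilon(a)\to0$ as $a\to\infty$ if $F$ is not resonant.

Fix $\eta>0$ and let $\Sigma\triangleq a^2P_k+\eta^2I$. Let $f$ be the density of the fractional part of $aG+\eta N'$. By Jensen's inequality and Parseval's identity,
\[
\int f\log f\le\log\Theta,\qquad\Theta\triangleq\int f^2=\sum_{n\in\mathbb{Z}^{kL}}e^{-4\pi^2n^{\mathsf T}\Sigma n}.
\]
Marton's inequality \cite{Marton} states that a law at relative entropy $\rho$ from a product measure on $\ell$ coordinates can be coupled with that measure so that, on average, at most $\sqrt{\ell\rho/2}$ coordinates differ. Since $\eta$ is arbitrary, it thus suffices to show that
\begin{equation}\label{eq:theta}
\lim_{a\to\infty}\limsup_{k\to\infty}\tfrac1k\log\Theta=0 .
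\end{equation}

Suppose that \eqref{eq:theta} fails. Then $\log\Theta\ge\varepsilon k$ for some $\varepsilon>0$ along a sequence on which both $a$ and $k$ tend to infinity. Let $K^{(k)}$ take the value $n\in\mathbb{Z}^{kL}$ with probability $e^{-4\pi^2n^{\mathsf T}\Sigma n}/\Theta$. It is symmetric, and $H(K^{(k)})\ge\log\Theta\ge\varepsilon k$. By Poisson summation, a Gaussian sum over a shifted lattice is largest when the shift is zero (cf.\ \cite{Banaszczyk}). Completing the square therefore gives
\[
\E e^{u^{\mathsf T}K^{(k)}}\le e^{u^{\mathsf T}(8\pi^2\Sigma)^{-1}u/2},\qquad u\in\mathbb{R}^{kL}.
\]
So the covariance matrix of $K^{(k)}$ is at most $(8\pi^2\Sigma)^{-1}\le cI$, where $c\triangleq(8\pi^2\eta^2)^{-1}$. By Lemma~\ref{lem:proj},
\begin{equation}\label{eq:PiK}
\E\|\Pi_kK^{(k)}\|^2\le\frac{2r_k}{8\pi^2a^2}+2c\|P_k-\Pi_k\|^2=o(k).
\end{equation}

Extend $K^{(k)}$ by zeros, and move the time origin to a uniformly chosen point of $\{1,\dots,k\}$. Along a subsequence, the result converges in law to a stationary, symmetric, $\mathbb{Z}^L$-valued process $K$. It has the following properties.
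\begin{itemize}
\item By Fatou's lemma, $\E\langle u,K\rangle^2\le c\|u\|^2$ for every finitely supported $u$. So $K$ has a bounded spectral density.
\item By subadditivity and concavity of entropy, a window of length $\ell$ of the randomly shifted vector has entropy at least $\varepsilon\ell-o(1)$. Entropy is continuous on integer-valued laws with bounded second moments, so $H'(K)\ge\varepsilon$.
\item Let $\tilde\Pi$ be a finite truncation of the impulse response of $\Pi$, with $\ell^2$ error $\tau$. By \eqref{eq:PiK}, the covariance bound, and Fatou's lemma, $\E\|(\tilde\Pi K)_0\|^2\le c\tau^2$. Letting $\tau\downarrow0$ gives $\Pi K=0$.
\end{itemize}
By Lemma~\ref{lem:integer}, $F$ is resonant. This contradiction proves \eqref{eq:theta}.

\subsection{Comparison with a Dithered Gaussian Vector}
We have
\[
H(\fl{mX})\le I(X;mX+N)+H(\fl{mX}-\fl{mX+N}),
\]
and the last term is at most a universal constant times $kL$. Thus $H'([X]_m)-d\log m\le\phi_X(1/m)+O(1)$, and the same holds with dither. This settles the case $h_*(X)=-\infty$, so we assume that $h_*(X)$ is finite.

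For quantities that depend on $(k,m,a)$, we write $\alpha\approx\beta$ if
\[
\lim_{a\to\infty}\limsup_{m\to\infty}\limsup_{k\to\infty}\tfrac1k|\alpha-\beta|=0 .
\]
We need a continuity property. If $B$ is equidistributed and $\E\|A-B\|^2\approx0$, then
\begin{equation}\label{eq:floor}
\E\|\fl A-\fl B\|_1\approx0\quad\text{and}\quad H(\fl A-\fl B)\approx0 .
\end{equation}
Indeed, for real $x,y$ and any $\tau>0$,
\[
|\fl x-\fl y|\le|x-y|+\frac{|x-y|^2}{\tau^2}+\mathbf 1\{\operatorname{dist}(y,\mathbb{Z})\le\tau\}.
\]
This gives the first relation. The second follows because the maximum entropy of an integer-valued RV is a concave function of its mean absolute value that vanishes continuously at zero. Consequently, $\fl A$ may be replaced by $\fl B$ in any entropy or conditional entropy.

Let
\[
X^\circ\triangleq P_k(X+m^{-2}N'),\qquad Y\triangleq mX^\circ+aG .
\]
By Lemma~\ref{lem:proj}, $\E\|mX-mX^\circ\|^2\approx0$. The vector $Y/m$ has the law of $P_k(X+\sigma N)$ with $\sigma^2=m^{-4}+a^2/m^2$. By Lemma~\ref{lem:exist},
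\begin{equation}\label{eq:IXY}
\begin{split}
I(X^\circ;Y)&=h(Y)-h(aG)\\
&\approx k\,h_*(X)+kd\log m-h(aG).
\end{split}
\end{equation}
Furthermore, $I(G;Y)=h(Y)-h(mX^\circ)$, so $\frac1kI(G;Y)$ tends to $\phi_X(\sigma)-\phi_X(m^{-2})$ as $k\to\infty$. For fixed $a$, this difference vanishes as $m\to\infty$.

Talagrand's inequality \cite{Talagrand} states that a law at relative entropy $\rho$ from a standard Gaussian law can be coupled with it at mean-square distance at most $2\rho$. Apply this to the conditional law of $G$ given $Y$. We obtain a copy $G'$ of $G$ that is independent of $Y$ and satisfies
\begin{equation}\label{eq:talagrand}
\E\|aG-aG'\|^2\le2a^2I(G;Y)\approx0 .
\end{equation}

Since $G$ is independent of $X^\circ$, the previous subsection provides an equidistributed $T$ with $\E\|Y-T\|^2\approx0$. We take $T$ to be conditionally independent of all other variables given $Y$. Then $G'$ is independent of $(Y,T)$, so $B\triangleq T-aG'$ is equidistributed. Since $mX^\circ-B=(Y-T)-a(G-G')$, it follows from \eqref{eq:talagrand} that
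\begin{equation}\label{eq:close}
\E\|mX^\circ-B\|^2\approx0\qquad\text{and}\qquad\E\|mX-B\|^2\approx0 .
\end{equation}

Let $Q^\circ\triangleq\fl{mX^\circ}$. By \eqref{eq:floor} and \eqref{eq:close}, $H(\fl{mX})\approx H(Q^\circ)$. By the chain rule,
\[
H(Q^\circ)=I(X^\circ;Y)-I(X^\circ;Y|Q^\circ)+H(Q^\circ|Y).
\]
Given $Q^\circ$, every coordinate of $mX^\circ$ has variance at most $1/4$. So the second information is at most $kL/(8a^2)\approx0$. For the last term, \eqref{eq:floor} and \eqref{eq:dither} give
\begin{align*}
H(Q^\circ|Y)=H(Q^\circ|Y,T)&\approx H(\fl{T-aG'}\,|\,Y,T)\\
&=h(aG+U).
\end{align*}
Together with \eqref{eq:IXY}, this yields
\begin{equation}\label{eq:almost}
H(\fl{mX})-kd\log m\approx k\,h_*(X)+h(aG+U)-h(aG).
\end{equation}

For the dithered quantizer, condition all entropies on $V$, replace $mX$ and $mX^\circ$ inside the floor functions by $mX+V$ and $mX^\circ+V$, and take $T=Y+V$. This $T$ is exactly equidistributed, so \eqref{eq:almost} follows without any assumption on resonance.

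Finally, \eqref{eq:floor} and \eqref{eq:close} show that the mean-square distance between the fractional parts of $mX$ and $B$ is $\approx0$. Averaging these block couplings over time shifts and passing to a weak limit in $k$ gives the stationary couplings of $\mathcal{E}^{(m)}$ and $U$.

\subsection{Evaluation of the Constant}
Let $0<s\le1$ and $U_s\triangleq U+sN'$. By data processing and Lemma~\ref{lem:scalar},
\[
0\le h(aG+U_s)-h(aG+U)\le h(U_s)-h(U)\le kL\kappa s .
\]
By the chain rule,
\[
h(aG+U_s)=h(P_k^\perp U_s)+h\bigl(aG+P_kU_s\bigm|P_k^\perp U_s\bigr).
\]
The last term is at least $h(aG)=\frac{r_k}2\log(2\pi ea^2)$ and at most $\frac{r_k}2\log\bigl(2\pi e(a^2+2)\bigr)$. Hence
\begin{equation}\label{eq:const}
\bigl|h(aG+U)-h(aG)-h(P_k^\perp U_s)\bigr|\le kL(\kappa s+a^{-2}).
\end{equation}
By \eqref{eq:phiU}, this implies $|\phi_{\Pi^\perp U}(s)-\phi_{\Pi^\perp U}(s')|\le L\kappa(s+s')$ for $s,s'\in(0,1]$, so $h_*(\Pi^\perp U)$ is finite. Letting $s\downarrow0$ in \eqref{eq:const} gives $h(aG+U)-h(aG)\approx k\,h_*(\Pi^\perp U)$. With \eqref{eq:almost}, this proves \eqref{eq:main}.

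\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
We treat \eqref{eq:keyA} as the case $Z=0$. Keeping $Z$ fixed, let $M(\Delta)\triangleq\mmse(U|\Pi^\perp U+Z)$. We pass from the step parameter $2\Delta$ to $\Delta$ by revealing one more bit of the noise at a random set of samples. Each bit improves the estimate of its own sample. Because the correction lies essentially in the band, it must also improve the estimates of many other samples. Differentiating in the fraction of revealed samples is a device borrowed from Russo's formula \cite{Russo}.

Call $e=(i,t)$ a \emph{site}. Let the $b_e$ be independent and uniform on $\{\pm\frac12\}$, and let $W_e\triangleq U_e+\Delta_ib_e$. Then $W$ is uniform noise with step sizes $2\Delta_i$, and $b_e$ indicates the sign of $W_e$. Let $\mathcal{S}$ contain each site independently with probability $p$. Let $\mathcal{G}_p$ be generated by
\[
O\triangleq\Pi^\perp W+Z,\qquad\mathcal{S},\qquad(b_e)_{e\in\mathcal{S}} .
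\]
For a process $A$, write $m_A(p)\triangleq\mmse(A|\mathcal{G}_p)$. This function is nonincreasing, and
\[
m_W(0)=M(2\Delta),\qquad m_W(1)=M(\Delta).
\]

Let $\mathcal{G}_e^-$ and $\mathcal{G}_e^+$ be defined like $\mathcal{G}_p$, but with $e$ removed from and added to $\mathcal{S}$, respectively. Let $\nabla_e\triangleq\E[\cdot|\mathcal{G}_e^+]-\E[\cdot|\mathcal{G}_e^-]$. For $e=(i,0)$, define
\begin{gather*}
v_i\triangleq\E\operatorname{Var}(W_e|\mathcal{G}_e^+),\qquad\gamma_i\triangleq\E(\nabla_eW_e)^2,\\
y_i(A)\triangleq\sum_f\E(\nabla_eA_f)^2 ,
\end{gather*}
where $f$ runs over all sites. Then
\begin{equation}\label{eq:split}
m_W(p)=\sum_i\bigl(v_i+(1-p)\gamma_i\bigr).
\end{equation}

\subsection{The Effect of One Bit}
Let $A$ be a zero-mean white process that is jointly stationary with $(W,Z)$ and independent of $\mathcal{S}$. At every point where $m_A$ is differentiable,
\begin{equation}\label{eq:russo}
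\sum_iy_i(A)\le-m_A'(p).
\end{equation}
To see this, raise the probability from $p$ to $p+\tau$ only on a finite set of sites. The resulting error is at least $m_A(p+\tau)$. It is a polynomial in $\tau$ whose derivative at zero is $-\sum_e\sum_j\E(\nabla_eA_{j,0})^2$, with $e$ running over the finite set. Letting this set exhaust all sites and using stationarity gives \eqref{eq:russo}.

By the Cauchy--Schwarz inequality, for $e=(i,0)$ and every square-summable $(u_f)$,
\begin{equation}\label{eq:spread}
\E\Bigl(\nabla_e\sum_fu_fA_f\Bigr)^2\le\|u\|^2y_i(A).
\end{equation}
We have $W_e=(\Pi W)_e+O_e-Z_e$ and $\nabla_eO_e=0$. The row of the filter $\Pi$ at $e$ has squared norm $\int\Pi_{ii}\dd\theta\le\delta_i$. Hence
\begin{equation}\label{eq:upper}
\sqrt{\gamma_i}\le\sqrt{\delta_i\,y_i(W)}+\sqrt{\E(\nabla_eZ_e)^2}.
\end{equation}

On the other hand,
\begin{equation}\label{eq:lower}
\frac{\sqrt3}{2\Delta_i}v_i^{3/2}\le\gamma_i\le\frac{\Delta_i^2}3 .
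\end{equation}
The right-hand side is the variance of $W_e$. For the left inequality, write $O=O^\circ+W_eq$, where $q$ is the column of the filter $\Pi^\perp$ at $e$ and $O^\circ$ is independent of $W_e$. Since $\Pi^\perp$ is a projection, $q_e=\|q\|^2$.

If $q=0$, then $v_i=\Delta_i^2/12$ and $\gamma_i=\Delta_i^2/4$, and \eqref{eq:lower} holds. Otherwise, let $\xi\triangleq O_e^\circ/q_e$. Knowing $O$ is equivalent to knowing $O_e/q_e=\xi+W_e$ and $O-(O_e/q_e)q=O^\circ-\xi q$. So $\mathcal{G}_e^-$ is generated by $\xi+W_e$ and by side information that, jointly with $\xi$, is independent of $W_e$. Applying Lemma~\ref{lem:bit} in Appendix~\ref{app:aux} conditionally on this side information, and then Jensen's inequality, gives \eqref{eq:lower}.

\subsection{Proof of \eqref{eq:keyA}}
Let $Z=0$. By \eqref{eq:lower},
\[
v_i+(1-p)\gamma_i\le(4^{1/3}+1-p)\bigl(\Delta_i^2\gamma_i^2/3\bigr)^{1/3},
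\]
and by \eqref{eq:upper}, $\Delta_i^2\gamma_i^2\le\Delta^2\delta_i\,y_i(W)^2$. Summing over $i$ and using \eqref{eq:split}, H\"older's inequality, and \eqref{eq:russo}, we get
\[
m_W\le(4^{1/3}+1-p)\bigl(\delta\Delta^2/3\bigr)^{1/3}(-m_W')^{2/3}
\]
for almost every $p$.

By scaling, $M(2\Delta)=4M(\Delta)$, and we may assume that $M(\Delta)>0$. Since $m_W^{-1/2}$ is nondecreasing, its increment is at least the integral of its derivative. Therefore
\begin{align*}
M(\Delta)^{-1/2}&=2\bigl(m_W(1)^{-1/2}-m_W(0)^{-1/2}\bigr)\\
&\ge\int_0^1\frac{-m_W'}{m_W^{3/2}}\dd p\\
&\ge\sqrt{\frac3{\delta\Delta^2}}\int_0^1(4^{1/3}+1-p)^{-3/2}\dd p .
\end{align*}
The last integral equals $0.344\ldots>1/3$, which proves \eqref{eq:keyA}.

\subsection{Proof of \eqref{eq:keyB}}
Represent $Z$ as a moving average of standard white Gaussian noise $\zeta$ that is independent of $W$ and $\mathcal{S}$. By \eqref{eq:spread} and \eqref{eq:upper},
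\begin{equation}\label{eq:gammaZ}
\gamma_i/\delta_i\le2y_i(W)+2(\Delta/\kappa)^2y_i(\zeta).
\end{equation}

A law with mean $u$ has relative entropy at least $\|u\|^2/2$ from the standard Gaussian law. Together with Lemma~\ref{lem:scalar}, this gives
\begin{align*}
\E\bigl\|\E[\zeta_1^k|Z_1^k+U_1^k]\bigr\|^2&\le2I(Z_1^k;Z_1^k+U_1^k)\\
&\le2k\sum_i\frac{\kappa(\E Z_{i,0}^2)^{1/2}}{\Delta_i}\le2k\delta .
\end{align*}
By martingale convergence, $\E\|\E[\zeta_0|Z+U]\|^2\le2\delta$. Now $\mathcal{G}_1$ is generated by $\Pi^\perp(Z+U)$ and by $b$, and $b$ is independent of $(\zeta,U)$. It follows that $m_\zeta(0)-m_\zeta(1)\le2\delta$.

For every $p$ we have $\sum_iv_i\ge M(\Delta)$. So \eqref{eq:lower} and H\"older's inequality give
\[
\sum_i\frac{\gamma_i}{\delta_i}\ge\frac{\sqrt3}{2\Delta}\sum_i\frac{v_i^{3/2}}{\sqrt{\delta_i}}\ge\frac{\sqrt3\,M(\Delta)^{3/2}}{2\Delta\sqrt\delta}.
\]
Combine this with \eqref{eq:gammaZ} and \eqref{eq:russo}, and integrate over $p$. With $\psi(\Delta)\triangleq M(\Delta)/(\delta\Delta^2)$, and since $4/\kappa^2<2$, the result is
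\[
\tfrac{\sqrt3}2\,\psi(\Delta)^{3/2}\le8\,\psi(2\Delta)+2 .
\]
The hypothesis on $Z$ remains true when $\Delta$ is increased. So $\bar\psi\triangleq\sup_{j\ge0}\psi(2^j\Delta)$ satisfies $\frac{\sqrt3}2\bar\psi^{3/2}\le8\bar\psi+2$. This supremum is finite because $M\le\sum_i\Delta_i^2/12$. Hence $\bar\psi\le86$, which proves \eqref{eq:keyB}.

\section{Auxiliary Results}\label{app:aux}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:proj}]
We have $0\le\Pi_k\le I$ and $\tr\Pi_k=kd$. By Parseval's identity, $\tr(\Pi_k-\Pi_k^2)=o(k)$. Rounding the eigenvalues of $\Pi_k$ thus gives a projection at distance $o(\sqrt k)$ from $\Pi_k$.

Given $\varepsilon>0$, choose a Hermitian-valued trigonometric polynomial $\Gamma$ with real coefficients such that $\|\Gamma-\Pi\|$ has norm at most $\varepsilon$ in $L^2(\mathrm d\theta+\mathrm d\tr F)$, and such that $\Gamma(0)=I$. Let $\Gamma_k$ be its block Toeplitz matrix, and let $P_k$ be the spectral projection of $\Gamma_k$ for $[1/2,\infty)$.

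Then $\|P_k^\perp x\|\le2\|(I-\Gamma_k)x\|$ for every $x$. Since $\Pi^\perp X=0$, this gives $\E\|P_k^\perp X_1^k\|^2\le4\varepsilon^2k+O(1)$. Moreover, $P_k$ is a projection nearest to $\Gamma_k$, and $\|\Gamma_k-\Pi_k\|\le\varepsilon\sqrt k$. So $\|P_k-\Pi_k\|\le2\varepsilon\sqrt k+o(\sqrt k)$.

Letting $\varepsilon$ tend to zero slowly with $k$ gives the first two estimates, and also $r_k=\tr P_k=kd+o(k)$. The third estimate follows because $\E\|\Pi_kU_1^k-(\Pi U)_1^k\|^2=\tr(\Pi_k-\Pi_k^2)/12$.
\end{IEEEproof}

The next lemma collects elementary known inequalities.

\begin{lem}\label{lem:scalar}
Let $\xi$ be a RV with distribution function $\Phi$ and standard deviation $s$, and let $H_b$ be the binary entropy function. Then
\[
\int\Phi(1-\Phi)\dd x\le\frac s{\sqrt3},\qquad\int H_b(\Phi)\dd x\le\kappa s .
\]
If $U$ is uniform on an interval of length $\Delta$ and independent of $\xi$, then $h(\xi+U)-h(U)\le\kappa s/\Delta$.
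\end{lem}
\begin{IEEEproof}
For $g(p)=p(1-p)$ and for $g=H_b$, Fubini's theorem gives
\[
\int g(\Phi(x))\dd x=-\int_0^1\bigl(\Phi^{-1}(p)-\E\xi\bigr)g'(p)\dd p .
\]
The first two claims follow from the Cauchy--Schwarz inequality, since $\int_0^1(g')^2$ equals $1/3$ and $\pi^2/3$, respectively.

For the last claim, let $\Delta=1$. By \eqref{eq:dither}, the left-hand side equals $H(\fl{\xi+V}|V)$. The floor is a function of the indicators $\mathbf 1\{\xi+V\ge j\}$, $j\in\mathbb{Z}$. So its conditional entropy is at most $\int_0^1\sum_jH_b(\Phi(j-v))\dd v=\int H_b(\Phi)\dd x$.
\end{IEEEproof}

\begin{lem}\label{lem:bit}
Let $\xi$ be any RV, and let $W$ be uniform on $[-\Delta,\Delta)$ and independent of $\xi$. Let $Y=\xi+W$ and $b=\mathbf 1\{W\ge0\}$. Then
\[
\E\bigl(\E[W|Y,b]-\E[W|Y]\bigr)^2\ge\frac{\sqrt3}{2\Delta}\bigl(\E\operatorname{Var}(W|Y,b)\bigr)^{3/2}.
\]
\end{lem}
\begin{IEEEproof}
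By scaling, let $\Delta=1$. Denote the left-hand side by $\gamma$ and the law of $\xi$ by $\nu$. For $x\in\mathbb{R}$ and $l,r>0$, let $\alpha$ and $\beta$ be the masses of $\nu$ on $(x-l,x]$ and on $(x,x+r]$. Let $\rho$ be the distance between the barycenters of these two parts, and define
\[
\Psi(x,l,r)\triangleq\frac{\alpha\beta}{\alpha+\beta}\,\rho^2 ,
\]
with $\Psi=0$ if $\alpha\beta=0$. Both factors, and hence $\Psi$, are nondecreasing in $l$ and in $r$.

The density of $Y$ at $x$ is $\frac12\nu((x-1,x+1])$. Given $Y=x$, the law of $\xi$ is the normalized restriction of $\nu$ to this interval, and $b=\mathbf 1\{\xi\le x\}$. Therefore
\begin{equation}\label{eq:Psi}
\begin{split}
\gamma&=\frac12\int\Psi(x,1,1)\dd x\\
&\ge\frac12\int\!\!\int_0^1\Psi(a+u,u,1-u)\dd u\dd a .
\end{split}
\end{equation}

Let $n_a\triangleq\nu((a,a+1])$. Let $\Phi_a$ and $s_a$ be the distribution function and the standard deviation of the normalized restriction of $\nu$ to $(a,a+1]$. Let $c_a(x)$ be the covariance of $\xi$ and $\mathbf 1\{\xi>x\}$ under this restriction, so that $\int c_a(x)\dd x=s_a^2$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:scalar}, the inner integral in \eqref{eq:Psi} is
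\[
n_a\int\frac{c_a^2}{\Phi_a(1-\Phi_a)}\dd x\ge\frac{n_as_a^4}{\int\Phi_a(1-\Phi_a)\dd x}\ge\sqrt3\,n_as_a^3 ,
\]
where $0/0\triangleq0$. Finally, $\int n_a\dd a=1$ and $\int n_as_a^2\dd a=\E\operatorname{Var}(W|Y,b)$. The claim follows from Jensen's inequality.
\end{IEEEproof}

The last lemma adapts Cantor's argument for integer power series of bounded characteristic \cite{Cantor} to quotients of such series.

\begin{lem}\label{lem:rational}
Suppose that $r\in\mathbb{C}((z))$ satisfies $r=a/b=f/g$, where $a,b\in\mathbb{Z}[[z]]$ and where $f,g$ are bounded and analytic on the unit disk. Then $r\in\mathbb{Q}(z)$.
\end{lem}
\begin{IEEEproof}
After replacing $r$ by $1/r$ if necessary and cancelling powers of $z$, we may assume that $r=\sum_{j\ge0}r_jz^j$ and that $b(0)g(0)\ne0$. Let $S_n(f,g)$ be the determinant of the $2n\times2n$ matrix whose columns list the first $2n$ coefficients of $z^ig$ and of $z^if$, $0\le i<n$. Multiplication by a power series acts on this matrix as a triangular Toeplitz matrix. Hence
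\[
\frac{S_n(a,b)}{b(0)^{2n}}=\frac{S_n(f,g)}{g(0)^{2n}}=S_n(r,1)=\pm\det(r_{i+j+1})_{0\le i,j<n}.
\]

The rows of the matrix for $(f,g)$ have uniformly bounded norms. The row belonging to $z^{n+j}$ has squared norm at most $\sum_{l>j}(|f_l|^2+|g_l|^2)$, which tends to zero as $j\to\infty$. By Hadamard's inequality, $|S_n(f,g)|^{1/n}\to0$. So the integers $S_n(a,b)$ tend to zero, and the Hankel determinants vanish for all large $n$. By Kronecker's criterion, $r$ is a rational function. Its coefficients are rational, so $r\in\mathbb{Q}(z)$.
\end{IEEEproof}

\end{document}
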